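# A Gittins-Type Decomposition for Contextual Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

The Gittins index theorem reduces a Bayesian bandit with independent arms to a collection of one-armed problems. The theorem fails once rewards depend on a context. Farias and Gutin, who built a method for regret minimization on it, asked whether their method extends to contextual problems.

We show that the reduction survives up to logarithmic factors. For $A$ arms with arbitrary independent priors and i.i.d. contexts, we give a policy that plans with one-armed dynamic programs and does not know the horizon. At every horizon $T$, its expected number of mistakes is within a factor $O(\log^3(AT))$ of the Bayes optimum, up to an additive constant. If rewards are perturbed by observed logit shocks of scale $\sigma$, the same construction approximates the optimal Bayesian regret within a factor $O((\sigma^{-1}+\log A)\log^3(AT/\sigma))$. Neither factor depends on the priors, the dimension of the parameters or the number of contexts. The perturbation cannot simply be dropped: without it, approximating the optimal regret within $2^{(\log T)^{1-\epsilon}}$ is NP-hard, even when each prior has at most four atoms.

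**Keywords:** contextual bandits; Gittins index; Bayesian regret; approximation algorithms

## 1. Introduction

A Bayesian bandit is a Markov decision process whose state lists the posterior of every arm, so its size is exponential in the number of arms. Gittins (1979) removed this obstacle for independent arms and discounted rewards: one stopping problem per arm suffices. Farias and Gutin (2022) turned this theorem into a method for minimizing regret. They let the effective horizon grow with time and cut each stopping problem short with an optimistic terminal payoff. They close by asking whether the method extends to contextual bandits.

Many contextual policies have good worst-case regret. What has been missing is the benefit that the Gittins theorem provides: a way to compete with the *optimal policy for the given prior* while planning for one arm at a time. Table 1 lists guarantees of this kind.

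| Source | Contexts | Model | Comparison with the optimum |
|---|---|---|---|
| Gittins (1979) | No | Independent arms | Exact, for discounted reward |
| Guha and Munagala (2013) | No | Independent arms | Constant factor, for total reward |
| Sellke and Valiant (2026) | No | Independent arms | Factor 2, for mistakes |
| Raghavan et al. (2020) | Yes | Linear rewards, Gaussian noise | Regret, with perturbed features |
| This paper | Yes | Independent arms | Mistakes; regret with perturbed rewards |

*Table 1: Guarantees relative to the Bayes-optimal policy.*

Contexts create two difficulties.

*Information travels between contexts.* The best place to learn about an arm may be a context where it is known to be poor. Several arms may also need the same rare context.

*Information about different arms is complementary.* A decision may change only if the favorite proves bad and a rival proves good. Neither experiment then changes it alone, and an optimal policy may alternate between the two.

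Our contributions are as follows.

- We define a one-armed problem with a price for each context and a terminal payoff that measures information. We show that any good policy, however adaptively it moves between arms, yields good solutions to these problems, and that such solutions can be run side by side.
- We deduce a policy whose expected number of mistakes is within $O(\log^3(AT))$ of optimal at every horizon, for arbitrary independent priors. For regret under logit shocks of scale $\sigma$, the factor is $1/\sigma$ times logarithms.
- We prove that, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no efficient policy has a polylogarithmic guarantee for regret without shocks. In particular, $1/\sigma$ cannot be replaced by a power of $\log(1/\sigma)$.

### 1.1. Relevant Literature

Bayesian bandits with covariates go back to the one-armed problem of Woodroofe (1979). Information-directed sampling (Russo and Van Roy 2014) trades immediate regret against the information in a single pull. Our terminal payoff is also an information gain, but it is collected over many pulls.

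Guha and Munagala (2014) proposed comparing mistakes with the Bayes optimum. Sellke and Valiant (2026) proved their conjecture that Thompson sampling loses at most a factor of two when there are no contexts. With contexts it can lose a factor of order $T$ (Lemma 1).

Kannan et al. (2018) studied linear bandits with perturbed contexts. The closest precedent for our regret bound is Raghavan et al. (2020), who show that a batched greedy policy nearly matches the Bayesian regret of any other policy in that model. Singhvi et al. (2026) obtain first-order Bayes optimality in a high-dimensional Gaussian model. These results use linear rewards and features that are diverse enough to do the exploring. We assume no functional form, and our shocks leave exploration necessary. Logit shocks are standard in models of consumer learning (Erdem and Keane 1996), where Lin et al. (2015) proposed an index heuristic.

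We borrow several tools. Relaxing a coupling constraint to hold in expectation is due to Whittle (1988). Farias and Madan (2011) and Guha and Munagala (2013) round such relaxations to approximate total reward, which does not control regret. Lemma 5 is a form of an inequality of Jayram (2009), used for distributed estimation by Braverman et al. (2016). Exponential races are a standard way to factorize logit probabilities (Caron and Doucet 2012). Random delays come from packet routing (Leighton et al. 1994), and our final accounting follows the greedy analysis of set cover.

### 1.2. Structure of the paper

Section 2 gives the model. Section 3 defines the one-armed problem and the policy. Section 4 proves the guarantees from three lemmas, whose full proofs are in the appendices. Section 5 gives the hardness result, and Section 6 lists open questions.

## 2. Model and Preliminaries

There are $A\ge2$ arms. Arm $i$ has an unknown parameter $\theta_i$ with an arbitrary prior, and the parameters are independent. In round $t$ the agent sees a context $z_t$, drawn independently from a known distribution $D$ with finite support $\mathcal Z$, and pulls an arm $a_t$.

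A pull of arm $i$ in context $z$ earns a reward with mean $f_i(\theta_i,z)\in[0,1]$. The agent observes a fresh *outcome* drawn from a known law $P_i(\cdot\mid\theta_i,z)$. The outcome may be the reward itself or may contain more. We take outcomes to be countable only to avoid questions of measurability. The posterior is always a product $q=q_1\otimes\dots\otimes q_A$, which we call the *state*.

Let $i^*(\theta,z)$ maximize $f_i(\theta_i,z)$, with ties going to the smallest index. Define
$$\mathrm{Mistakes}(\pi,T)=\sum_{t\le T}\mathbb P\big(a_t\ne i^*(\theta,z_t)\big).$$

In the model with *shocks of scale $\sigma$*, the agent also sees independent standard Gumbel variables $\xi_{t,1},\dots,\xi_{t,A}$ before acting. The reward of arm $i$ is raised by $\sigma\xi_{t,i}$, and outcomes are unaffected. Writing $F_{t,i}=f_i(\theta_i,z_t)+\sigma\xi_{t,i}$, define
$$\mathrm{Regret}_\sigma(\pi,T)=\sum_{t\le T}\mathsf E\big[\max_iF_{t,i}-F_{t,a_t}\big].$$
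For $\sigma=0$ this is the usual Bayesian regret. A star, as in $\mathrm{Regret}^*_\sigma(T)$, denotes the infimum over all randomized policies, including those designed for the horizon $T$.

We reduce both objectives to a *tracking problem*. Each arm has a score $u_i(\theta_i,z)\in[0,R]$. Put
$$w_i=e^{u_i},\qquad W=\sum_iw_i,\qquad \rho_i(\theta,z)=w_i/W.$$
After seeing $z_t$, a policy announces a probability vector $\pi_t$, and $a_t$ is drawn from it. Starting from state $q$, its loss is
$$\mathrm{Loss}(\pi,T;q)=\sum_{t\le T}\mathsf E\,h^2\big(\pi_t,\rho(\theta,z_t)\big),\qquad h^2(x,y)=\sum_i(\sqrt{x_i}-\sqrt{y_i})^2 .$$
We omit $q$ when it is the prior. The Hellinger distance $h$ is a metric, and $h^2\le2$ is convex in each argument.

A bar denotes expectation under the state $q$. The loss per round from announcing $\bar\rho(z)$ is
$$\Phi(q)=\sum_zD(z)\Phi_z,\qquad \Phi_z=\mathsf E_q\,h^2\big(\bar\rho(z),\rho(\theta,z)\big).$$

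Let $\eta(x)=x\log x-x+1$. We use two elementary inequalities:
$$(\sqrt x-1)^2\le\eta(x)\le(5+4\log^+x)(\sqrt x-1)^2, \tag{1}$$
$$\mathsf E\big(\sqrt X-\sqrt{\mathsf EX}\big)^2\le2\,\mathrm{Var}\sqrt X\qquad (X\ge0). \tag{2}$$
For (1), use $2(1-x^{-1/2})\le\log x\le2(\sqrt x-1)$, and note that $\eta(x)\le x\log x\le4(\sqrt x-1)^2\log x$ when $x\ge4$. For (2), expand the square and use $\sqrt{\mathsf EX}\ge\mathsf E\sqrt X$.

Finally, set
$$\mathrm{Ent}_q(X)=\mathsf E_q[X\log X]-\bar X\log\bar X=\bar X\,\mathsf E_q\,\eta(X/\bar X),\qquad \Lambda=A(R+2),\qquad L_0=\log\Lambda.$$
The letter $C$ denotes an absolute constant that may change from line to line.

## 3. One-Armed Problems and Their Indices

The obvious way to use an index is to compute it from the posterior of the arm's mean reward in the current context. Applied in this way, Optimistic Gittins Indices, Bayes-UCB and Thompson sampling never pull an arm that is known to be inferior in that context. This can be very costly.

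**Lemma 1.** *For every $T$ there is a two-armed instance with $\mathrm{Mistakes}^*(T)\le2$ and $\mathrm{Regret}_0^*(T)\le1$ on which any policy that never pulls an arm known to be inferior has $\Omega(T)$ mistakes and regret.*

*Proof.* Context $0$ has probability $1/2$, and contexts $1,\dots,T$ share the rest equally. Arm 1 always pays $1/2$. The parameter of arm 2 consists of $T$ fair bits. In context $z\ge1$ it pays, and shows, bit $z$. In context $0$ it pays nothing and shows all the bits.

Pulling arm 2 at the first visit to context $0$ gives the upper bounds. A policy that never does so errs with probability $1/2$ at its first visit to each other context. It makes at least $T/3$ such visits in expectation. ∎

Small shocks do not repair this. If $\sigma\le1/(4\log T)$, they reverse a gap of $1/2$ with probability at most $T^{-2}$. An index must therefore value what a pull teaches about *other* contexts.

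### 3.1. A measure of uncertainty

Give arm $i$ an exponential clock of rate $w_i$. The density of the event that clock $j$ rings first, at time $s>0$, is
$$p_{zjs}(\theta)=w_je^{-sW}=\prod_i\varphi^i_{zjs}(\theta_i),\qquad \varphi^i_{zjs}=w_i^{\mathbb 1(i=j)}e^{-sw_i}.$$
Thus $\rho_j=\int p_{zjs}\,ds$ is a mixture of products over arms. For $g\in\{0,1,\dots,A\}$ define
$$\Psi_z^g(q)=\sum_{j\ne g}\int_0^\infty\mathrm{Ent}_q(p_{zjs})\,ds+2L_0\,\mathbb P_q(\rho_g<1/2),$$
where the last term is zero if $g=0$.

The quantity $\Psi^0_z$ is the mutual information between $\theta$ and the result of the race. It overstates what must be learned when one arm nearly always wins, since the winning time then carries information that hardly affects $\rho$. We therefore allow one arm to be left out, at a penalty. The *anchor* $g(z)$ is a minimizer of $\Psi_z^g(q)$, and the *potential* is
$$\Psi(q)=\sum_zD(z)\Psi_z^{g(z)}(q).$$

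### 3.2. The one-armed problem

Fix a state $q$ and a *lookahead* $n$. In the problem for arm $i$, nature draws $\theta_i\sim q_i$ and makes $n$ independent *offers*. Each offer has a context $z\sim D$ and is marked *free* with probability $\min\{1,4\bar\rho_i(z)\}$. Otherwise it is marked *paid*.

A *plan* accepts or declines each offer and sees an outcome when it accepts. It may randomize, and we regard its random seed as part of its record. If it ends with posterior $q_i'$, it earns
$$G_i(q_i')=\sum_zD(z)\sum_{j\ne g(z)}\int_0^\infty\bar p_{zjs}\;\eta\!\left(\frac{\mathsf E_{q_i'}\varphi^i_{zjs}}{\mathsf E_{q_i}\varphi^i_{zjs}}\right)ds\ \ge0.$$
The other arms enter only through quantities frozen at $q$.

Let $c_i(z)$ be the expected number of paid offers with context $z$ that plan $i$ accepts. A family of plans, one per arm, is *feasible* if
$$\sum_ic_i(z)\le nD(z)\ \text{ for all }z,\qquad\sum_{i,z}c_i(z)\le3n\Phi(q). \tag{3}$$
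It is *productive* if it is feasible and $\sum_i\mathsf EG_i\ge\delta_0\Phi(q)$, where $\delta_0=1/2500$.

Dualizing (3) puts a price $\lambda(z)$ on paid offers and separates the arms. Each arm then solves the following recursion in its own posterior $y$:
$$V_0=G_i,\qquad \nu_k(y,z)=\mathsf E\,V_{k-1}(y')-V_{k-1}(y),\qquad V_k(y)=V_{k-1}(y)+\mathsf E\big(\nu_k(y,z)-\text{price}\big)^+.$$
Here $y'$ is the posterior after a pull in context $z$, and free offers have price zero. The index $\nu_k(y,z)$ is the highest price at which the arm accepts.

Suppose outcomes are finite and each arm can reach at most $S$ posteriors in $3T$ pulls. Maximizing $\sum_i\mathsf EG_i$ subject to (3) is then a linear program in $O(AnS|\mathcal Z|)$ occupation probabilities. Its objective coefficients are sums of one-dimensional integrals. By comparison, the exact dynamic program has up to $S^A$ states.

### 3.3. The policy

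The policy $\pi^{\rm dec}$ works in phases. Suppose a phase starts in round $t$ and state $q$. If $\Phi(q)=0$, the policy announces $\bar\rho$ forever and loses nothing.

Otherwise, let $n\in\{1,2,4,\dots\}$ be the smallest value for which a productive family exists or $n\ge t$. Choose a productive family if there is one, and otherwise the plans that decline everything. The cap on $n$ corresponds to the discount factor $1-1/t$ of Farias and Gutin. Put
$$\varepsilon=\frac{\delta_0\Phi(q)}{4L_0},\qquad K=8+2\log\frac{3nA}{\varepsilon}.$$

The phase has $3n$ *blocks*, each with an independent $\mathrm{Poisson}(K)$ number of rounds. Each arm draws an independent starting block uniformly from $\{1,\dots,n\}$. It is *active* from that block until its plan has recorded $n$ offers. A block runs as follows.

1. For an active arm, let $\alpha_i(z)$ be the probability that its next offer is free and accepted, given its record and given that the context is $z$. Let $\beta_i(z)$ be the probability that the offer is paid and accepted. Both are zero for inactive arms. Put $m_i=\sum_zD(z)(\alpha_i(z)+\beta_i(z))$. Call $z$ *congested* if $\sum_i\beta_i(z)>K/2$.

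2. In a round with a congested context, announce $\bar\rho(z)$. Otherwise announce
$$\pi=\Big(1-\frac1K\sum_i\beta_i(z)\Big)\bar\rho(z)+\frac{\beta(z)}K. \tag{4}$$
In the latter case, if arm $i$ is drawn, *credit* the pull to its plan with probability $(\alpha_i(z)+\beta_i(z))/(K\pi_i)$. Mark it free or paid with odds $\alpha_i(z):\beta_i(z)$.

3. At the end of the block, an arm with credited pulls picks one uniformly and records it as an accepted offer with probability $m_i/(2(1-e^{-m_i}))$. An active arm that records no accepted offer records a declined one with probability $(1-m_i)/(2-m_i)$. It simulates that offer from its conditional law, which does not involve $\theta$.

These probabilities are at most one, because $\alpha_i\le4\bar\rho_i$, $K\ge8$ and $m_i\le1$. The phase ends with $n$ further rounds in which $\bar\rho$ is announced. The state is then updated with all outcomes observed during the phase.

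## 4. Analysis and Regret Bounds

**Theorem 1.** *For every instance of the model in Section 2, the construction above gives policies, not depending on $T$, that satisfy the following for all $T\ge1$.*

*(a) For shocks of scale $\sigma\in(0,1]$,*
$$\mathrm{Regret}_\sigma(\pi,T)\le C\Big(\frac1\sigma+\log A\Big)\Big(\log^3\!\Big(\frac{AT}\sigma\Big)\,\mathrm{Regret}^*_\sigma(T)+\frac\sigma T\Big).$$

*(b) Without shocks,*
$$\mathrm{Mistakes}(\pi,T)\le C\big(\log^3(AT)\,\mathrm{Mistakes}^*(T)+1\big).$$

Section 4.1 specifies the scores for each part and derives both from the next result.

**Proposition 1.** *For all $T\ge1$,*
$$\mathrm{Loss}(\pi^{\rm dec},T)\le C\big(\log^3(\Lambda T)\,\mathrm{Loss}^*(T)+1/T\big).$$

*Proof.* We use three lemmas.

**Lemma 2 (Size of the potential).** *In every state, $\Phi/17\le\Psi\le L_0$. Moreover, $\Psi\le CL(\Phi+\Lambda e^{-L})$ for every $L\ge L_0$.*

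*Proof outline.* The time of the race reveals $W$. Independent arms cannot move $W$ without moving $\rho$, unless one arm dominates, and that arm can be left out. See Appendix A.

**Lemma 3 (Decomposition).** *If some policy has $\mathrm{Loss}(\pi,n;q)\le n\Phi(q)/8$, then a productive family with lookahead $n$ exists at $q$.*

*Proof outline.* Each plan imitates the policy and simulates the other arms. The policy must move the posterior means of the products $p_{zjs}$, and a product can move only if its factors do. See Appendix B.

**Lemma 4 (One phase).** *A phase that starts at $q$ has expected loss at most $11Kn\Phi(q)$. Its final state satisfies $\mathsf E\Psi(q')\le\Psi(q)$. If its plans are productive, then $\mathsf E\Psi(q')\le\Psi(q)-\delta_0\Phi(q)/4$.*

*Proof outline.* Poisson splitting makes the plans independent, so their information adds. The random delays make congestion rare. See Appendix C.

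Fix $T$, and put $L=6\log(\Lambda T)$ and $\zeta=\Lambda e^{-L}$. We consider only phases that start by round $T$. There are at most $T$ of them, and each has $n<2T$. Each also satisfies
$$n\Phi(q)\le16\,\mathrm{Loss}^*(T;q). \tag{5}$$
For $n=1$ this follows from (2). For $n>1$, we have $n/2<T$ and no family with lookahead $n/2$ is productive, so it follows from Lemma 3.

For fixed $n$, the product $K\Phi$ is increasing in $\Phi$, and $K\le CL$ when $\Phi\ge\zeta$. By Lemma 4, the conditional expected loss of a phase is therefore at most
$$CL\,n\,(\Phi(q)+\zeta). \tag{6}$$
The terms in $\zeta$ contribute at most $CLT^2\zeta\le C/T$ in total. This also covers the whole loss of the phases with $\Phi<\zeta$.

Call a phase *contracting* if it is productive and has $\Phi\ge\zeta$. Lemmas 2 and 4 give $\mathsf E\Psi(q')\le e^{-c/L}\Psi(q)$ for such a phase, with $c>0$ absolute. Let $q^r$ be the state at the start of phase $r$, and let $N_r$ count the contracting phases before it. Then $\Psi(q^r)e^{cN_r/L}$ is a supermartingale, so
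$$\mathsf E\big[\Phi(q^r);\,N_r\ge L^2/c\big]\le17L_0e^{-L}\le17\zeta .$$
Phases with $N_r\ge L^2/c$ therefore contribute at most $C/T$ as well.

There remain the first $\lceil L^2/c\rceil$ contracting phases and the unproductive phases. An unproductive phase has $n\ge t$, so it at least doubles the round number. There are thus at most $1+\log_2T$ of them.

The start $\tau$ of the $k$th phase of either kind is a stopping time. Write $q_\tau$ for the state at that time. The loss of any fixed policy $\pi$ is linear in the starting state, so
$$\mathsf E\big[\mathrm{Loss}^*(T;q_\tau);\,\tau\le T\big]\le\mathsf E\big[\mathrm{Loss}(\pi,T;q_\tau);\,\tau\le T\big]\le\mathrm{Loss}(\pi,T).$$
Take the infimum over $\pi$. By (5) and (6), each of these $O(L^2)$ phases contributes at most $CL\,\mathrm{Loss}^*(T)$ beyond the terms already counted. ∎

### 4.1. From tracking to regret and mistakes

*Proof of Theorem 1(a).* Take $u_i=f_i/\sigma$ and $R=1/\sigma$. Run $\pi^{\rm dec}$, and pull the arm with the largest value of $\log\pi_{t,i}+\xi_{t,i}$. For Gumbel shocks this arm has law $\pi_t$. We also use the identity $\mathsf E\max_i(v_i+\xi_i)=\log\sum_ie^{v_i}+\mathsf E\xi_1$.

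For an arbitrary policy, let $\pi_t$ be the law of $a_t$ given the past and $z_t$, before $\xi_t$ is seen. This defines a tracking policy, in which the shocks serve as private randomness. Condition on the past, $z_t$ and $\theta$. The identity with $v=\log\pi_t$ gives
$$\mathsf E[\log\pi_{t,a_t}+\xi_{t,a_t}]\le\mathsf E\xi_1,$$
with equality for our rule. The identity with $v=u$ then shows that the regret of the round is at least
$$\sigma\Big(\log W-\sum_i\pi_{t,i}u_i+\sum_i\pi_{t,i}\log\pi_{t,i}\Big)=\sigma\sum_i\rho_i\,\eta(\pi_{t,i}/\rho_i),$$
again with equality for our rule. Since $\pi_{t,i}/\rho_i\le Ae^R$, inequality (1) yields
$$\mathrm{Regret}^*_\sigma(T)\ge\sigma\,\mathrm{Loss}^*(T),\qquad \mathrm{Regret}_\sigma(\pi^{\rm dec},T)\le\sigma(5+4R+4\log A)\,\mathrm{Loss}(\pi^{\rm dec},T).$$
Now apply Proposition 1. ∎

*Proof of Theorem 1(b).* Fix $z$. Order the pairs $Y_i=(f_i(\theta_i,z),i)$ by value, ranking the smaller index higher in a tie. Let $\mu$ be the average of their prior laws, and take $u_i=R\,\mu\{y:y\preceq Y_i\}$.

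For fixed $y$, the set of $y'\succ y$ with $\mu((y,y'])\le v$ has $\mu$-measure at most $v$. Hence
$$\int_{y'\succ y}e^{-R\mu((y,y'])}\,\mu(dy')\le1/R.$$
The $Y_i$ are independent and each has law at most $A\mu$, so
$$\mathsf E[1-\rho_{i^*}]\le\sum_{i\ne j}\mathsf E\big[e^{u_j-u_i};\,Y_i\succ Y_j\big]\le A^3/R.$$

The squared Hellinger distance from a probability vector $x$ to the point mass at $i^*$ lies between $1-x_{i^*}$ and $2(1-x_{i^*})$. By the triangle inequality, every policy satisfies, over $T'$ rounds,
$$\mathrm{Mistakes}\le2\,\mathrm{Loss}+4T'A^3/R,\qquad\mathrm{Loss}\le4\,\mathrm{Mistakes}+4T'A^3/R.$$

Divide time into epochs of lengths $T_k=A^{2^k}$, $k\ge0$. In epoch $k$, restart $\pi^{\rm dec}$ from the prior with $R=A^3T_k^2$. By Proposition 1 with $T'=\min\{T,T_k\}$, the epoch contributes at most
$$C\log^3(T_k)\big(\mathrm{Mistakes}^*(T)+1/T_k\big)+C/T'.$$
Epochs that start by round $T$ have $T_k\le\max\{A,T^2\}$, and only the last can have $T_k>T$. Since $\log T_k$ grows geometrically, summing gives the claim. ∎

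Part (b) also bounds regret under a gap condition. If the best arm always leads by at least $\Delta$, every mistake costs between $\Delta$ and $1$. Hence
$$\mathrm{Regret}_0(\pi,T)\le C\big(\Delta^{-1}\log^3(AT)\,\mathrm{Regret}_0^*(T)+1\big).$$

## 5. Regret without shocks

Shocks and gaps both limit the effect of ties. With ties, it can pay to learn about one arm solely to find contexts where experimenting with a second arm costs nothing. The second arm can unlock a third in the same way. Such chains can encode monotone formulas.

**Theorem 2.** *Fix $\epsilon\in(0,1)$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no policy running in time polynomial in $T$ and the size of the instance guarantees*
$$\mathrm{Regret}_0(\pi,T)\le2^{(\log T)^{1-\epsilon}}\big(\mathrm{Regret}_0^*(T)+1\big).$$
*This holds even if $T$ is known, each prior has at most four atoms, and the outcome is the reward. It also holds with shocks of scale $\sigma=T^{-2}$.*

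The proof is in Appendix D. In its instances each arm has only polynomially many posteriors, so the difficulty lies entirely in the interaction between arms.

## 6. Conclusions

With independent arms, contextual exploration can be planned one arm at a time at a polylogarithmic cost in mistakes. The same holds for regret with a further factor of order $1/\sigma$, and some superpolylogarithmic dependence on $1/\sigma$ is necessary unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

The result is structural. Its constants are large, we have not tested the policy numerically, and a one-armed problem can itself be expensive when the arm is complex. We do not know whether the logarithms in Theorem 1 are necessary. It is also open whether the regret bound extends to other shock distributions, or to an unknown context distribution.

## A. Proof of Lemma 2

We prove each bound for a fixed context $z$, which we drop from $p$ and $\rho$. Averaging over $z$ then gives the lemma.

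**The bound by $L_0$.** Define $\omega(s)$ to be $e^R$ on $(0,e^{-R}]$, $1/s$ on $(e^{-R},1]$, and $e^{-s}$ on $(1,\infty)$. Since $1\le w_j\le e^R$, we have $p_{js}\le w_je^{-sw_j}\le\omega(s)$. Also $A\int\omega\le\Lambda$. The first fact gives
$$\mathrm{Ent}_q(p_{js})\le\bar p_{js}\log\big(\omega(s)/\bar p_{js}\big). \tag{7}$$
As $\bar p$ is a probability density in $(j,s)$, Jensen's inequality gives $\Psi_z^0\le L_0$.

**The lower bound.** We claim that the anchor $g=g(z)$ satisfies, for every probability vector $x$,
$$h^2(x,\bar\rho)\le17\sum_{j\ne g}\big(\sqrt{x_j}-\sqrt{\bar\rho_j}\big)^2. \tag{8}$$
This is trivial for $g=0$. Otherwise, $\Psi^g_z\le\Psi_z^0\le L_0$ forces $\mathbb P_q(\rho_g<1/2)\le1/2$, so $\bar\rho_g\ge1/4$. Let $a$ and $b$ be the unit vectors $\sqrt x$ and $\sqrt{\bar\rho}$, and let $a_-$ and $b_-$ omit coordinate $g$. Then
$$\tfrac12|a_g-b_g|\le|a_g^2-b_g^2|=\big|\|a_-\|^2-\|b_-\|^2\big|\le2\|a_--b_-\|,$$
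which proves (8).

The triangle inequality in $L^2(ds)$ gives
$$\big(\sqrt{\rho_j}-\sqrt{\bar\rho_j}\big)^2\le\int\big(\sqrt{p_{js}}-\sqrt{\bar p_{js}}\big)^2ds.$$
Combining this with (8) and (1) yields $\Phi_z\le17\Psi_z^g$.

**The upper bound.** It suffices to bound $\Psi_z^g$ for one choice of $g$. We choose $g$ together with a set of arms $B$.

- If some arm has $\bar\rho_g\ge3/4$, take that $g$ and $B=\{g\}$. Markov's inequality gives $\mathbb P_q(\rho_g<1/2)\le40\Phi_z$, so the penalty is at most $80L\Phi_z$.
- Otherwise take $g=0$ and any $B$ with $\bar\rho(B)\in[1/4,3/4]$. Such a set is either a single arm or is found by adding arms one at a time.

Let $J$ be the set of arms other than $g$. In both cases, each $U\in\{B,B^c\}$ satisfies $U=J$ or $\bar\rho(U)\ge1/4$. Define a pseudometric $d$ by
$$d^2(\theta,\theta')=\sum_{j\in J}\int\Big(\sqrt{p_{js}(\theta)}-\sqrt{p_{js}(\theta')}\Big)^2ds .$$
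Write $p_{js}=\rho_j\cdot We^{-sW}$, and use primes for values at $\theta'$. The squared Hellinger distance between the two exponential densities is
$$\kappa=\frac{2(\sqrt W-\sqrt{W'})^2}{W+W'}\le2\min\Big\{1,\big(\sqrt{W/W'}-1\big)^2\Big\},$$
and therefore $d^2\le2h^2(\rho,\rho')+2\rho(J)\kappa$.

Suppose $\theta$ and $\theta'$ both have law $q$ and agree on $U\in\{B,B^c\}$. Then $\rho_i'=\rho_iW/W'$ for $i\in U$, so $\rho(U)\kappa\le2h^2(\rho,\rho')$. If $U=J$, this bounds $\rho(J)\kappa$ directly. If $\bar\rho(U)\ge1/4$, it gives
$$\rho(J)\kappa\le32h^2(\rho,\rho')+2\cdot\mathbb 1\big(\rho(U)<1/16\big).$$
The last event implies $h(\rho,\bar\rho)\ge1/4$, so its probability is at most $16\Phi_z$. Since $\mathsf Eh^2(\rho,\rho')\le4\Phi_z$, we obtain $\mathsf Ed^2\le C\Phi_z$ in either case.

Now let $\theta$ and $\theta'$ be independent draws from $q$. Their hybrid, which follows $\theta$ on $B$ and $\theta'$ on $B^c$, also has law $q$ because the arms are independent. The triangle inequality through the hybrid gives $\mathsf Ed^2(\theta,\theta')\le C\Phi_z$. By (2),
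$$\sum_{j\in J}\int\mathsf E_q\big(\sqrt{p_{js}}-\sqrt{\bar p_{js}}\big)^2ds\le C\Phi_z .$$

Where $\bar p_{js}\ge e^{-L}\omega(s)$, inequality (1) bounds $\mathrm{Ent}_q(p_{js})$ by $5+4L$ times this integrand. Elsewhere, (7) bounds it by $Le^{-L}\omega(s)$. Hence $\Psi_z^g\le CL\Phi_z+L\Lambda e^{-L}$. ∎

## B. Proof of Lemma 3

We first prove the form of Jayram's inequality that we need.

**Lemma 5.** *Let $M_1,\dots,M_A$ be positive martingales on the times $0,\dots,k$, each starting at $1$. Suppose that at each step only one of them can change, and that its index is known before the step. Then $M=\prod_iM_i$ satisfies*
$$\mathsf E\big(\sqrt{M(k)}-1\big)^2\le36\sum_i\mathsf E\big(\sqrt{M_i(k)}-1\big)^2 .$$

*Proof.* The product $M$ is a martingale. Put $N=\sqrt M$, $N_i=\sqrt{M_i}$ and
$$\delta=\sum_i\big(1-\mathsf EN_i(k)\big)=\tfrac12\sum_i\mathsf E\big(N_i(k)-1\big)^2.$$
Let $i_t$ be the index that can change after time $t$, and let $\kappa_t=1-\mathsf E[N(t+1)/N(t)\mid\mathcal F_t]\ge0$. Telescoping gives
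$$\delta=\mathsf E\sum_{t<k}N_{i_t}(t)\kappa_t.$$

Let $\tau$ be the first time that $N\ge2$ or some $N_i\le1/2$, or $k$ if there is no such time. Before $\tau$ we have $N\le4N_i$ for all $i$. Thus
$$\tfrac12\mathsf E\big(N(\tau)-1\big)^2=1-\mathsf EN(\tau)=\mathsf E\sum_{t<\tau}N(t)\kappa_t\le4\delta.$$
The function $(\sqrt x-1)^2$ is convex, so Doob's inequality gives $\sum_i\mathbb P(\min_tN_i(t)\le1/2)\le8\delta$. Since $x\le2(x-1)^2$ for $x\ge2$,
$$\mathsf E[N(\tau)-N(k)]\le\mathsf E[N(\tau);\,\tau<k]\le2\,\mathsf E\big(N(\tau)-1\big)^2+2\cdot8\delta\le32\delta.$$
Adding the last two displays gives $1-\mathsf EN(k)\le36\delta$, which is the claim. ∎

*Proof of Lemma 3.* Write $\Phi=\Phi(q)$. Choose a round $k\le n$ in which the policy's expected loss is at most $\Phi/8$. Let $q'$ be its state before that round, and put $\rho'(z)=\mathsf E_{q'}\rho(\theta,z)$.

**Information.** The context $z_k$ is independent of $q'$ and $\theta$. So, with $z\sim D$, inequality (2) gives $\mathsf Eh^2(\rho',\rho)\le\Phi/4$. The triangle inequality in $L^2$ then gives $\mathsf Eh^2(\rho',\bar\rho)\ge\Phi/4$.

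For fixed $(z,j,s)$, let $M_i$ be the posterior mean of $\varphi^i_{zjs}$ along the policy, divided by its initial value. These martingales satisfy the hypotheses of Lemma 5 once the filtration includes the next context and arm. At the state $q'$ we have $\mathsf E_{q'}p_{zjs}=\bar p_{zjs}M$. Applying (8), the triangle inequality in $L^2(ds)$, Lemma 5 and (1), in that order, gives
$$\frac\Phi4\le17\sum_zD(z)\sum_{j\ne g(z)}\int\bar p_{zjs}\,\mathsf E\big(\sqrt M-1\big)^2ds\le17\cdot36\sum_i\mathsf EG_i(q_i').$$
Hence $\sum_i\mathsf EG_i(q_i')\ge\Phi/2448\ge\delta_0\Phi$.

**The plans.** Plan $i$ privately draws the other parameters from $q$. It simulates the policy for $k-1$ rounds, using the offered contexts and generating the other arms' outcomes itself. It accepts an offer exactly when the simulated policy pulls arm $i$, and it declines all later offers.

The plan couples the draw of $a_t$ with the free mark, so that a paid offer is accepted with conditional probability $(\pi_{t,i}-4\bar\rho_i(z_t))^+$. The simulation has the same law as the policy. Plan $i$ therefore has expected payoff $\mathsf EG_i(q'_i)$.

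**Feasibility.** The first constraint in (3) holds because $\sum_i\pi_{t,i}=1$. For the second, the inequality $x^2-4y^2\le\frac43(x-y)^2$ gives
$$\sum_{i,z}c_i(z)\le\frac43\sum_{t\le n}\mathsf Eh^2\big(\pi_t,\bar\rho(z_t)\big)\le\frac83\Big(\frac{n\Phi}8+n\Phi\Big)=3n\Phi.\qquad∎$$

## C. Proof of Lemma 4

Write $\Phi=\Phi(q)$. Consider a *fictitious* version of the phase. In each block, for each active arm $i$ and congested context $z$, nature supplies a further $\mathrm{Poisson}\big(D(z)(\alpha_i(z)+\beta_i(z))\big)$ number of credited pulls. They are marked as in step 2 and use no rounds. Couple the real and fictitious phases so that they agree until nature first supplies a pull. Let $\mathcal B$ be the event that it ever does.

**Independence.** In the fictitious phase, condition on $\theta$ and on everything before a block. By Poisson splitting, the credited pulls of different arms are independent. Arm $i$ has $\mathrm{Poisson}(m_i)$ of them. Each is distributed as the plan's next offer and its outcome, conditioned on acceptance.

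An active arm thus records an accepted offer with probability $m_i/2$. It records a declined offer with probability
$$\Big(1-\frac{m_i}2\Big)\frac{1-m_i}{2-m_i}=\frac{1-m_i}2.$$
So each active plan advances by one correctly distributed offer with probability $1/2$. Consequently the arms, with their parameters and records, are independent runs of the one-armed problems. The blocks in which a plan's offers occur are independent of its run.

**Congestion.** Because of the uniform delay, a plan's $k$th offer occurs in a given block with probability at most $1/n$. The arm is therefore active and waiting for that offer in the given block with probability at most $2/n$. Summing over $k$ gives $D(z)\,\mathsf E\beta_i(z)\le2c_i(z)/n$. By (3), every fictitious block satisfies
$$\mathsf E\sum_i\beta_i(z)\le2\ \text{ for all }z,\qquad\mathsf E\sum_{i,z}D(z)\beta_i(z)\le6\Phi. \tag{9}$$

The $\beta_i(z)$ are independent and lie in $[0,1]$, so $\mathsf E\exp\sum_i\beta_i(z)\le e^{2(e-1)}\le e^4$. Hence $z$ is congested with probability at most $e^{4-K/2}$. Bounding $\mathbb P(\mathcal B)$ by the expected number of pulls that nature supplies gives
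$$\mathbb P(\mathcal B)\le3nAe^{4-K/2}=\varepsilon.$$

**Loss.** By (4) and convexity, a real round loses at most $h^2(\bar\rho(z),\rho(\theta,z))$, plus $2\sum_i\beta_i(z)/K$ if $z$ is uncongested. The number of rounds and their contexts are independent of $\theta$, so the first terms have expected total $(3K+1)n\Phi$.

For the second terms, use (9) outside $\mathcal B$, and use $\sum_i\beta_i(z)\le K/2$ on $\mathcal B$. Each block then contributes at most $12\Phi+\varepsilon K$. Since $\varepsilon\le\Phi$ and $K\ge8$, the whole loss is at most $(6K+37)n\Phi\le11Kn\Phi$.

**Potential.** Keep the anchors chosen at $q$, which can only overestimate $\Psi(q')$. Their penalty terms are linear in the state, so their expectations do not change. Writing $p=p_{zjs}$ and $p'=\mathsf E_{q'}p$, each entropy term falls in expectation by
$$\mathsf E[p'\log p']-\bar p\log\bar p\ge0. \tag{10}$$
This proves $\mathsf E\Psi(q')\le\Psi(q)$.

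In the fictitious phase, the mean of $p$ given only the plans' records is $\bar p\prod_iM_i$. Here $M_i$ is the posterior mean of $\varphi^i_{zjs}$ given record $i$, divided by its initial value. The $M_i$ are independent with mean one. By Jensen's inequality, (10) is therefore at least
$$\bar p\,\mathsf E\Big[\prod_iM_i\,\log\prod_iM_i\Big]=\bar p\sum_i\mathsf E\,\eta(M_i).$$

Each plan has at least $2n$ blocks available. It completes its $n$ offers with probability at least $1/2$, independently of its run. Since $G_i\ge0$, productive plans lower the expected potential of the fictitious phase by at least $\delta_0\Phi/2$.

The real and fictitious final states agree outside $\mathcal B$, and $0\le\Psi\le L_0$. The real decrease is thus at least $\delta_0\Phi/2-L_0\varepsilon=\delta_0\Phi/4$. ∎

## D. Proof of Theorem 2

Given a formula of AND and OR gates, let $k$ be the least number of variables that must be set to true to satisfy it. Dinur and Safra (2004) prove that, for every fixed $\epsilon'>0$, it is NP-hard to approximate $k$ within $2^{(\log n)^{1-\epsilon'}}$, where $n$ is the size of the formula. We may assume that every gate has two inputs, that $n$ counts the variables and gates, and that $n$ is large.

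**The instance.** There is one safe arm and one arm for each node $v$, that is, each variable or gate. Arm $v$ has a fair bit $b_v$, and each wire entering $v$ carries a bit. For an OR gate, both wires carry $b_v$. For an AND gate, they carry independent fair bits whose sum modulo 2 is $b_v$. These bits form the parameter of arm $v$, which thus takes at most four values.

A *signal* of a bit is a reward that is uniform on $\{0,1\}$ if the bit is $0$, and uniform on $\{1/4,3/4\}$ if it is $1$. It has mean $1/2$ and reveals the bit. Set
$$N=n^{14},\qquad\Delta=n/N,\qquad\Delta'=1/(2nN),\qquad T=8n^2|\mathcal Z|N.$$
Contexts are uniform over the following list, so $|\mathcal Z|\le5n$. Arms not mentioned pay zero.

- For each variable $v$ there is one context. The safe arm pays $1$, and arm $v$ pays a signal of $b_v$.
- For each wire $u\to v$ and each $b\in\{0,1\}$ there is a context $(u\to v,b)$. Arm $u$ pays a Bernoulli reward of mean $1/2+\Delta\,\mathbb 1(b\ne b_u)$. Arm $v$ pays a signal of the wire's bit with probability $1/N$, and pays $1/2$ otherwise.
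- There is one output context. The safe arm pays $1/2$, and the root $r$ pays a Bernoulli reward of mean $1/2+\Delta'(2b_r-1)$.

We show that
$$k/9\le\mathrm{Regret}_0^*(T)\le k/2+1. \tag{11}$$

**Upper bound.** By default, play the safe arm in variable contexts and arm $u$ in wire contexts. This has no regret.

Take a minimum satisfying assignment and learn the bits of its true nodes from the bottom up. Each variable costs $1/2$. Once $b_u$ is known, pulling $v$ in context $(u\to v,b_u)$ costs nothing and eventually reveals the wire's bit.

At most $2n$ signals are needed, each with expected wait at most $|\mathcal Z|N$. The expected number of output rounds before $b_r$ is known is therefore at most $2nN$. Each costs at most $\Delta'$, for a total of at most $1$.

**Lower bound.** Fix a policy. Let $X$ be the sum of the following charges:

- $1/2$ for each variable whose arm is ever pulled in its own context;
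- $\Delta$ for each pull of $v$ in a context $(u\to v,b)$ with $b\ne b_u$;
- $\Delta'$ for each suboptimal pull in the output context.

The regret is at least $\mathsf EX$, and $X\le n+T\Delta=O(n^4)$.

Let $\mathbb P^\circ$ be the law under which the Bernoulli rewards in the list all have mean $1/2$, with the signals unchanged. By the chain rule and Pinsker's inequality, its total variation distance from the true law is $O(\Delta\sqrt T)=O(n^{-9/2})$. Hence $\mathsf EX\ge\mathsf E^\circ X-o(1)$, and it suffices to prove $\mathsf E^\circ X\ge k/8$. Suppose this fails.

Under $\mathbb P^\circ$, given the past, each $b_v$ is either determined by the signals or uniform. Call a pull of $v$ in a context $(u\to v,b)$ *blind* if $b_u$ is undetermined. A blind pull has expected charge $\Delta/2$ and yields a signal with probability $1/N$. So the probability that some blind pull yields a signal is at most $2\mathsf E^\circ X/(\Delta N)<1/4$. The probability that at least $k$ variables are charged is at most $2\mathsf E^\circ X/k<1/4$.

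Outside these two events, induction shows that every determined node is true when exactly the charged variables are set to true. Fewer than $k$ are charged, so the root is never determined. In every round, then, $b_r$ is undetermined with probability at least $1/2$. This gives
$$\mathsf E^\circ X\ge\frac T{|\mathcal Z|}\cdot\frac12\cdot\frac{\Delta'}2=n,$$
a contradiction. This proves (11).

**Conclusion.** The regret of a polynomial-time policy can be estimated within $1/100$, with high probability, by polynomially many simulations. By (11), the guarantee in the theorem would then approximate $k$ within a factor $O(2^{(\log T)^{1-\epsilon}})$. Since $T\le40n^{17}$, this is below $2^{(\log n)^{1-\epsilon/2}}$ for large $n$, which implies $\mathrm{NP}\subseteq\mathrm{BPP}$.

Finally, a policy that sees shocks is a randomized policy for the problem without them. Its two regrets differ by at most $\sigma T\,\mathsf E[\max_i\xi_i-\min_i\xi_i]=O(\sigma TA)$. This is $o(1)$ for $\sigma=T^{-2}$, so the same argument applies. ∎
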